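\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathcal{D}}
\newcommand{\gap}{\mathcal{E}_{\mathrm{gap}}(Q,\mathcal{S}_n)}
\newcommand{\Lemp}{\mathcal{L}_{\mathrm{emp}}}
\allowdisplaybreaks

\begin{document}

\title{How the Generalization Gap Depends on\\ Information Complexity: Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A popular way to regularize an encoder is to limit the information that it keeps about its input. Vera, Piantanida and Rey Vega supported this practice with a bound on the cross-entropy generalization gap that is uniform over encoders. Its main term is of order $\sqrt{\hat I}\log(n)/(p_{\min}\sqrt n)$, where the \emph{information complexity} (IC) $\hat I$ is the empirical mutual information between input and representation, and $p_{\min}$ is the smallest input probability. We prove a non-asymptotic bound that is computed from the sample alone. It has no factor $\log n$ or $1/p_{\min}$ and does not involve the size of the representation alphabet. Matching lower bounds determine the worst-case gap under an IC budget, up to universal constants, for all sample sizes, budgets and alphabet sizes. We also show that the square root of the IC can be improved when the decoder is well fitted and no input is rare. The main term is then the geometric mean of the IC and the information about the label, and this is again tight. In particular it is at most linear in the IC, so the Information Bottleneck Lagrangian itself gives a bound on the risk.
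\end{abstract}

\section{Introduction}

A modern classifier first maps its input $X$ to a representation $U$ and then predicts the label $Y$ from $U$. Several successful training methods make the first map noisy. Dropout~\cite{dropout} erases hidden units at random, while the Information Bottleneck (IB) method~\cite{IB} and its variational form~\cite{VIB} penalize the mutual information between $X$ and $U$. The common intuition is that an encoder that remembers little about its input has little room to overfit.

Vera, Piantanida and Rey Vega~\cite[Theorem~1]{VPR} turned this intuition into a theorem, building on estimates of Shamir, Sabato and Tishby~\cite{SST}. They bounded the generalization gap of all encoders simultaneously by the square root of the empirical mutual information, which they call the information complexity (IC), plus further terms. The coefficient of this square root is at least $|\cX|\log(n)/\sqrt n$. Another term is of order $|\cU|/\sqrt n$, and it is known to dominate in realistic settings~\cite{SZK}. There is also an unspecified remainder, and no lower bound is given.

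\subsection{Scope and Related Work}

We ask the following question: \emph{how large can the gap of a learned encoder be when its IC is known?}

The bound of~\cite{VPR} was extended to continuous inputs in~\cite{VRP}, again at the rate $\log(n)/\sqrt n$. Hafez-Kolahi \emph{et al.}~\cite{HKS} showed that a learned encoder can memorize the sample while keeping little information, so some measure of the size of the input space must enter. They also gave a sample complexity bound that is exponential in the input entropy divided by the accuracy. Kawaguchi \emph{et al.}~\cite{KDJH} bound the gap by the conditional information $I(X;U|Y)$ together with the information between the encoder and the training set. Sefidgaran \emph{et al.}~\cite{SZK,SZK2} use the description length of the representations of a training set and a ghost set. These last bounds depend on the law of the learning algorithm or on unseen data. They can exploit structure that the IC ignores, but they do not answer our question.

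Two other lines of work give uniform bounds. The robustness bounds of~\cite{XM,KDLH} depend on the number of cells, or of occupied cells, of a partition, and contain no information term. Seldin and Tishby~\cite{ST} treat soft clustering with a bounded loss on a predicted label. For a single input variable, their PAC-Bayesian complexity term is
\begin{equation}\label{eq:ST}
\frac1n\Big[|\cX|\,\bar I+|\cU|\log(|\cX||\cY|)+\tfrac12\log(4n)+\log(1/\delta)\Big],
\end{equation}
where $\bar I$ is the mutual information under a \emph{uniform} input. This is the closest predecessor of Proposition~\ref{prop:KL} below, whose proof borrows their change of measure over random clusterings.

\subsection{Contributions}

\begin{itemize}
\item Theorem~\ref{thm:main} bounds the gap for every $n$, with explicit constants and no unknown quantity. For a fixed number of labels and a fixed range of the loss, the coefficient of $\sqrt{\hat I/n}$ drops from at least $|\cX|\log n$ to the order of the square root of the number of distinct training inputs. The term $|\cU|/\sqrt n$ disappears, and $\cX$ may be infinite.

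\item Theorem~\ref{thm:minimax} shows that this bound is optimal in the worst case. It gives the largest expected gap under an IC budget, up to universal constants, jointly in the budget, $n$, $|\cX|$, $|\cY|$ and $|\cU|$. We know of no earlier characterization of this quantity.

\item Theorem~\ref{thm:eff} accounts for the efficiency of the decoder, as~\cite{VPR} does. It replaces $\sqrt{\hat I}$ by $\sqrt{\hat I\hat J}$, where $\hat J\le\hat I$ is the empirical information about the label. Proposition~\ref{prop:tight} shows that this product is attained. Corollary~\ref{cor:IB} then justifies the linear penalty of the IB method, where the earlier bound suggested a square-root penalty.
\end{itemize}

Section~\ref{sec:def} fixes the setting and Section~\ref{sec:res} states the results. Section~\ref{sec:cases} treats two examples. The theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:sum} concludes. The appendices contain the proofs of the propositions and the auxiliary facts.

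\subsection*{Notation and conventions}

Logarithms are natural and $z_+=\max\{z,0\}$. We write $\mathcal H$, $\KL$ and $\mathcal I$ for entropy, relative entropy and mutual information. Total variation distance is $\mathrm{TV}$, and $h^2(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$. We use the standard inequalities $2\,\mathrm{TV}^2\le\KL$ (Pinsker) and $h^2\le\KL$, and the identity
\begin{equation}\label{eq:radius}
\mathcal I(P_X;Q_{U|X})=\min_{Q'_U}\KL(Q_{U|X}\|Q'_U|P_X).
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. For $z\ge0$ let
\[
\Phi(z)\coloneqq z\log z-z+1,\qquad \psi(z)\coloneqq\frac{z}{\log(1+z)},
\]
with $\Phi(0)=\psi(0)=1$. Thus $\Phi\ge0$ and $\KL(P\|P')=\sum_zP'(z)\Phi(P(z)/P'(z))$.

\section{Encoders, Decoders and the Generalization Gap}\label{sec:def}

\subsection{Basic Definitions}

The input alphabet $\cX$ is finite or countable. When it is finite we put $k=|\cX|$. The label alphabet has $m=|\cY|\ge2$ elements. The sample $\mathcal S_n=\{(x_i,y_i)\}_{i=1}^n$ is i.i.d.\ from $P_{XY}$ and has empirical law $\hat P_{XY}$. Let $\cA$ be the set of observed inputs, let $\hat k=|\cA|$, and let $\hat k_{XY}$ be the number of distinct observed pairs.

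\begin{definition}[Risk and gap]
A pair $Q=(Q_{U|X},Q_{\hat Y|U})$ consists of a randomized encoder into a finite set $\cU$, which may vary with $Q$, and a soft decoder. Its loss is
\[
\ell(x,y)\coloneqq-\sum_uQ_{U|X}(u|x)\log Q_{\hat Y|U}(y|u).
\]
The means of $\ell$ under $P_{XY}$ and $\hat P_{XY}$ are $\mathcal L(Q)$ and $\Lemp(Q)$, and $\gap\coloneqq|\mathcal L(Q)-\Lemp(Q)|$. As in~\cite{VPR}, decoders are bounded away from zero. We put $L\coloneqq\max_{u,y}\log(1/Q_{\hat Y|U}(y|u))$.
\end{definition}

We abbreviate $Q_x=Q_{U|X}(\cdot|x)$. Passing $P_{XY}$ and $\hat P_{XY}$ through the encoder gives the laws $Q_{UY}$ and $\hat Q_{UY}$. The conditional law $\hat Q_{Y|U}$ is the \emph{empirical decoder}.

\begin{definition}[Empirical information measures]
The IC, the relevance, the exponentiated capacity and the decoder excess are, respectively,
\begin{align*}
\hat I&\coloneqq\mathcal I(\hat P_X;Q_{U|X}), &
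\hat J&\coloneqq\mathcal I(\hat P_Y;\hat Q_{U|Y}),\\
\hat M&\coloneqq\sum_u\max_{x\in\cA}Q_x(u), &
\hat D&\coloneqq\KL(\hat Q_{Y|U}\|Q_{\hat Y|U}|\hat Q_U).
\end{align*}
\end{definition}

By the chain rule, $\hat I-\hat J\ge0$ is the empirical value of $I(X;U|Y)$. Also $\Lemp(Q)=\mathcal H(\hat Q_{Y|U}|\hat Q_U)+\hat D$. The quantity $\log\hat M$ is the encoder capacity of~\cite{VPR}, known elsewhere as maximal leakage~\cite{IWK}. Clearly $1\le\hat M\le\min\{\hat k,|\cU|\}$.

\subsection{The Bound to Be Improved}

Let $\cX$ be finite and $p_{\min}=\min_xP_X(x)$. Theorem~1 of~\cite{VPR} states that, with probability at least $1-\delta$, every pair in the model class satisfies
\begin{equation}\label{eq:old}
\gap\le A_\delta\sqrt{\hat I}\,\frac{\log n}{\sqrt n}+\frac{B_\delta\Lambda+C_\delta}{\sqrt n}+\mathcal O\Big(\frac{\log n}{n}\Big).
\end{equation}
Here $B_\delta=1+\sqrt{\log((m+4)/\delta)}$, and $B_\delta/\sqrt n$ is a high-probability bound on $\|P_{XY}-\hat P_{XY}\|_2$. The other two constants satisfy $A_\delta\ge\sqrt2B_\delta/p_{\min}$ and $C_\delta\ge2|\cU|/e$. The decoder efficiency $\Lambda$ is given by
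\[
\Lambda^2=\frac1{km}\sum_{x,y}\sum_{x',y'}\big[\Delta(x,y)-\Delta(x',y')\big]^2,
\]
where $\Delta$ is the loss of $Q$ minus the loss of the same encoder with its empirical decoder. Our proofs do not use~\eqref{eq:old}.

\section{Sharp Informational Bounds on the Generalization Gap}\label{sec:res}

We first give a bound for arbitrary decoders and show that it is optimal. We then turn to decoders that fit the sample well.

\subsection{A Sample-Dependent Bound}

\begin{theorem}[Informational bound for arbitrary decoders]\label{thm:main}
Let $\delta\in(0,1)$ and $t=\log(6/\delta)$. For every $P_{XY}$ and every $n\ge1$, with probability at least $1-\delta$, all pairs $Q$ satisfy
\begin{equation}\label{eq:main}
\frac{\gap}{L}\le9\sqrt{\frac{\hat k\hat I}{n}}
+\min\Bigg\{\sqrt{\frac{2m\hat M\hat I}{n\log(1+\hat M)}},\ \frac{4\hat I}{\log(1+n/m)}\Bigg\}
+\frac{10\hat k}{n}+14\sqrt{\frac{m+t}{n}}
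\end{equation}
and
\begin{equation}\label{eq:cond}
\frac{\gap}{L}\le5\sqrt{\frac{\hat k_{XY}\min\{2,\hat I-\hat J\}}{n}}+\frac{10\hat k_{XY}}{n}+14\sqrt{\frac{m+t}{n}}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:pf1}.
\end{IEEEproof}

The first term of~\eqref{eq:main} is the cost of fitting the encoder, and it does not involve the number of labels. The second is the cost of fitting the decoder, with $\hat M$ acting as the effective number of representations. The third accounts for inputs that were never observed, and the fourth for fluctuations of the label frequencies. The confidence level appears only in the fourth term and does not multiply the IC. Inequality~\eqref{eq:cond} is much easier to prove. It is useful when the encoder keeps little beyond the label, or when the IC is very large.

\subsection{The Worst-Case Gap Under an Information Budget}

Fix integers $n\ge1$, $m\ge2$ and $k\ge N\ge2$, a budget $0\le R\le\log N$, and $0<\eta\le m^{-2}$. Define
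\[
\mathcal W\coloneqq\sup_{P_{XY}}\E\Big[\sup\big\{\gap:\ \hat I\le R,\ |\cU|\le N,\ Q_{\hat Y|U}\ge\eta\big\}\Big],
\]
where $P_{XY}$ ranges over all laws with $k$ inputs and $m$ labels. Budgets above $\log N$ impose no constraint.

\begin{theorem}[Worst-case gap]\label{thm:minimax}
For all these values of the parameters, $\mathcal W\asymp\Gamma\log(1/\eta)$, where
\begin{align}
\Gamma&\coloneqq\min\Bigg\{1,\ \sqrt{\frac{km}{n}},\ \frac kn+\sqrt{\frac mn}+\sqrt{\frac{kR}{n}}+\Xi\Bigg\},\label{eq:Gamma}\\
\Xi&\coloneqq\min\Bigg\{\sqrt{\frac{mNR}{n\log N}},\ \frac{R}{\log(1+n/m)}\Bigg\}.\nonumber
\end{align}
The same holds if the constraint $|\cU|\le N$ is relaxed to $\hat M\le N$. In particular, $N=k$ gives the answer for unrestricted representation alphabets.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:pf2}.
\end{IEEEproof}

Hence no uniform bound in these parameters improves on Theorem~\ref{thm:main} by more than a constant factor. For example, let $N=k$ and $R\le1$. For large $n$ we obtain
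\[
\mathcal W\asymp\log(1/\eta)\sqrt{\frac{m+k\,(1+m/\log k)\,R}{n}}.
\]
For arbitrary decoders the square root of the IC in~\eqref{eq:old} is therefore correct. Its optimal coefficient is of order $\log(1/\eta)\sqrt{k(1+m/\log k)/n}$, and the number of labels affects this coefficient only once it exceeds $\log k$.

\subsection{The Interplay Between Complexity and Relevance}

Theorem~\ref{thm:minimax} allows decoders that are far more confident than the sample justifies. We now separate out this effect. Let $\cX$ be finite, let $\bar I$ be the mutual information of the encoder under the uniform input, and put
\[
M\coloneqq\sum_u\max_{x\in\cX}Q_x(u),\qquad
\hat p\coloneqq\min_x\hat P_X(x),\qquad
L_Y\coloneqq\max_y\log\frac1{\hat P_Y(y)}.
\]
If $\hat p>0$, then $M=\hat M$, and~\eqref{eq:radius} gives
\begin{equation}\label{eq:barI}
k\bar I\le\sum_x\KL(Q_x\|\hat Q_U)\le\hat I/\hat p.
\end{equation}
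The next proposition measures how much of the sampling error can pass through an encoder.

\begin{proposition}[Sampling error after encoding]\label{prop:KL}
For every $P_{XY}$, $n\ge1$ and $t>0$, with probability at least $1-e^{-t}$, all encoders satisfy
\begin{equation}\label{eq:eps}
\KL(\hat Q_{UY}\|Q_{UY})\le\epsilon\coloneqq\frac{30}{n}\big[k\bar I+(m+t)M\big].
\end{equation}
Moreover, every encoder satisfies $M\le2+k\bar I$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:KL}.
\end{IEEEproof}

Compared with~\eqref{eq:ST}, the size $|\cU|$ is replaced by $M$, and $\log k$ and $\log n$ are gone. Each representation now costs $m$ rather than $\log m$. Theorem~\ref{thm:minimax} shows that a factor $m$ is unavoidable for the cross-entropy loss.

\begin{theorem}[Informational bound for efficient decoders]\label{thm:eff}
Let $\delta\in(0,1)$, and define $\epsilon$ by~\eqref{eq:eps} with $t=\log(2/\delta)$. For every $P_{XY}$ and $n\ge1$, the following holds with probability at least $1-\delta$. If $L_Y<\infty$, then all pairs $Q$ satisfy
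\begin{equation}\label{eq:eff}
\gap\le2\sqrt{(2+L_Y)\hat J\epsilon}+2\sqrt{(2+L)\hat D\epsilon}+\max\{L,L_Y\}\,\epsilon+L_Y\sqrt{\frac{m+t}{2n}}.
\end{equation}
If in addition $P_{XY}\le2\hat P_{XY}$ pointwise, then all pairs with finite $\Lambda$ satisfy
\begin{equation}\label{eq:effL}
\gap\le3\sqrt{(2+L_Y)\hat J\epsilon}+\|P_{XY}-\hat P_{XY}\|_2\,\Lambda+L_Y\sqrt{\frac{m+t}{2n}}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:pf3}.
\end{IEEEproof}

For fixed $P_{XY}$, the condition $P_{XY}\le2\hat P_{XY}$ fails with probability exponentially small in $n$. So~\eqref{eq:effL} can be compared directly with the asymptotic statement~\eqref{eq:old}. The decoder term is the same, and there is no remainder and no $|\cU|$. By~\eqref{eq:barI}, the main term changes from
\[
\frac{\log n}{p_{\min}}\sqrt{\frac{\hat I}{n}}
\qquad\text{to}\qquad
\sqrt{\frac{L_Y\hat J}{n}\Big(\frac{\hat I}{\hat p}+(m+t)\hat M\Big)},
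\]
up to constant factors. The product $\hat I\hat J$ cannot be improved, even for the empirical decoder, which has $\hat D=\Lambda=0$.

\begin{proposition}[The geometric mean is attained]\label{prop:tight}
Let $k$ be a multiple of $4$. There is a law $P_{XY}$ with uniform inputs and uniform binary labels that has the following property. Let $0<J\le R\le1$ and let $n$ be large enough. With probability at least $1/5$, some binary encoder has $\hat I\le R$, $\bar I\le R$, $\hat J\le J$ and $\hat Q_{Y|U}\ge1/4$, and together with its empirical decoder it satisfies
\[
\mathcal L(Q)-\Lemp(Q)\ge\frac1{48}\sqrt{\frac{kRJ}{n}}.
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:tight}.
\end{IEEEproof}

For these pairs, fixed $\delta$ and large $n$, the right side of~\eqref{eq:eff} is at most a constant times $\sqrt{(kRJ+1)/n}$. The two bounds therefore match whenever $kRJ\ge1$.

\subsection{Connection to the Information Bottleneck}

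\begin{corollary}[The IB Lagrangian bounds the risk]\label{cor:IB}
Fix $\eta\in(0,1/m]$ and put
\[
L_*=2+\max\{\log(1/\eta),L_Y\},\qquad
\lambda=\sqrt{\frac{30L_*(m+t+1)}{n\hat p}}.
\]
On the event of Theorem~\ref{thm:eff}, if $\lambda\le1$, then all pairs with $Q_{\hat Y|U}\ge\eta$ satisfy
\[
\mathcal L(Q)\le\mathcal H(\hat Q_{Y|U}|\hat Q_U)+4\lambda\hat I+(1+\lambda)\hat D+6\lambda\hat p+L_Y\sqrt{\frac{m+t}{2n}}.
\]
\end{corollary}
\begin{IEEEproof}
By~\eqref{eq:barI} and $M\le2+k\bar I$, we have $L_*\epsilon\le\lambda^2(\hat I+2\hat p)$. Since $2\sqrt{ab}\le a+b$ and $\lambda\le1$, the first three terms of~\eqref{eq:eff} add up to at most $\lambda[3(\hat I+2\hat p)+\hat J+\hat D]$. Now use $\hat J\le\hat I$ and $\Lemp(Q)=\mathcal H(\hat Q_{Y|U}|\hat Q_U)+\hat D$.
\end{IEEEproof}

The first two terms are exactly the empirical IB objective, with a multiplier of order $n^{-1/2}$. The last two terms do not depend on $Q$.

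\section{Two Case Studies}\label{sec:cases}

\subsection{Dropout}

Take $w$ binary units $U_i=Z_iB_i$. The bits $B_i$ are conditionally independent given $X$, and the masks $Z_i$ are independent Bernoulli$(p)$ variables, independent of $X$ and the bits. This includes the Boltzmann machine with dropout studied in~\cite{VPR}. Each unit equals $1$ with probability at most $p$, so
\[
\hat M\le\prod_{i=1}^w\sum_{u_i}\max_xQ_{U_i|X}(u_i|x)\le(1+p)^w\le e^{pw}.
\]
For any input law, conditional independence gives $I(X;U)\le\sum_iI(X;U_i|Z_i)\le pw\log2$. Thus~\eqref{eq:main} is controlled by the expected number $pw$ of retained units. In contrast,~\eqref{eq:old} contains a term of order $2^w/\sqrt n$ for every $p$.

\subsection{Continuous Inputs}

Following~\cite{XM,VRP}, let $\cX$ be any measurable space and fix a countable measurable partition of it. Let $\omega(Q)$ be the supremum of $|\ell(x,y)-\ell(x',y)|$ over all labels $y$ and all $x,x'$ in a common cell.

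\begin{corollary}[General input spaces]
With probability at least $1-\delta$, all pairs $Q$ satisfy~\eqref{eq:main} with $2\omega(Q)/L$ added to the right side, where $\hat k$ is now the number of occupied cells.
\end{corollary}
\begin{IEEEproof}
Define an encoder on cells. On an occupied cell, average $Q_{x_i}$ over the samples in that cell. On any other cell, use $Q_x$ for some point $x$ of the cell. This changes each of the two risks by at most $\omega(Q)$. By convexity it increases neither $\hat I$ nor $\hat M$. Apply Theorem~\ref{thm:main} to the sample of cells and labels.
\end{IEEEproof}

The rate $\log(n)/\sqrt n$ of~\cite{VRP} becomes $1/\sqrt n$, and no covering assumption on the model class is needed.

\section{Proofs of the Theorems}\label{sec:proofs}

We use Lemmas~\ref{lem:cited}--\ref{lem:hell} of Appendix~\ref{app:aux}. We also note that Hoeffding's inequality and a union bound over the subsets of $\cY$ give, with probability at least $1-e^{-t}$,
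\begin{equation}\label{eq:TV}
\mathrm{TV}(\hat P_Y,P_Y)\le\sqrt{\frac{m+t}{2n}}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf1}

The gap never exceeds $L$, so we may assume $14\sqrt{(m+t)/n}<1$. Then $n>m$ and $14t/n\le\sqrt{t/n}$.

\emph{Step 1: decomposition.} Put $b_u(y)=-L^{-1}\log Q_{\hat Y|U}(y|u)\in[0,1]$ and
\[
\bar b(y)=\sum_u\hat Q_U(u)b_u(y),\qquad
r(x,y)=\sum_u\big[Q_x(u)-\hat Q_U(u)\big]b_u(y).
\]
Let $\bar r(x)=\E[r(x,Y)|X=x]$, where $r$ is held fixed and $(X,Y)\sim P_{XY}$. Since $\ell/L=\bar b+r$, we have $(\Lemp-\mathcal L)/L=T_1+T_2+T_3$ with
\begin{gather*}
T_1=\sum_y(\hat P_Y-P_Y)(y)\,\bar b(y),\qquad
T_2=\sum_x(\hat P_X-P_X)(x)\,\bar r(x),\\
T_3=\frac1n\sum_{i=1}^n\big[r(x_i,y_i)-\bar r(x_i)\big].
\end{gather*}
Clearly $|T_1|\le\mathrm{TV}(\hat P_Y,P_Y)$. Next, $|r(x,y)|\le\mathrm{TV}(Q_x,\hat Q_U)\le1$, so Pinsker's inequality gives $\E_{\hat P_X}[\bar r^2]\le\min\{1,\hat I/2\}$. By Lemmas~\ref{lem:transport} and~\ref{lem:hell}, with probability at least $1-2e^{-t}$, all pairs satisfy
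\begin{align}
|T_2|&\le2\sqrt{\frac{10\hat k+14t}{n}\min\{1,\hat I/2\}}+\frac{10\hat k+14t}{n}\nonumber\\
&\le\sqrt{\frac{20\hat k\min\{2,\hat I\}}{n}}+\frac{10\hat k}{n}+9\sqrt{\frac tn}.\label{eq:T2}
\end{align}

\emph{Step 2: a weighted bound on the label noise.} In Steps 2--4 we condition on $x_1,\dots,x_n$, so that the labels are independent. For $x\in\cA$ with multiplicity $n_x$ and for $b\in[0,1]^{\cY}$, define
\[
G_x(b)=\frac1{\sqrt{n_x}}\sum_{i:\,x_i=x}\big(b(y_i)-\E[b(Y)|X=x]\big).
\]
We claim that, with probability at least $1/2$,
\begin{equation}\label{eq:weighted}
\sum_{x\in\cA}\psi(f(x))\,G_x(b)^2\le6\hat k+2\sum_{x\in\cA}f(x)+m\,\psi(\max f)
\end{equation}
for all $b\in[0,1]^{\cY}$ and all $f:\cA\to[0,\infty)$.

For fixed $b$ the variables $G_x(b)$ are independent, and Hoeffding's lemma gives $\E e^{\theta G_x(b)}\le e^{\theta^2/8}$. Take $\theta=\sqrt2\,\xi$ and average over a standard normal $\xi$. This yields $\E e^{G_x(b)^2}\le\E e^{\xi^2/4}=\sqrt2$. For a set $S\subseteq\cA$ of size $s\ge1$, Markov's inequality shows that
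\begin{equation}\label{eq:subsets}
\sum_{x\in S}G_x(b)^2\le s\log\frac{9\hat k}{s}+m
\end{equation}
fails with probability at most $2^{s/2}(s/(9\hat k))^se^{-m}$. There are at most $(e\hat k/s)^s$ such sets. So the probability that~\eqref{eq:subsets} fails for some $S$ and some $b\in\{0,1\}^{\cY}$ is at most
\[
(2/e)^m\sum_{s\ge1}\big(\sqrt2\,e/9\big)^s<0.55\cdot0.75<1/2.
\]
The left side of~\eqref{eq:subsets} is convex in $b$. Outside this event the inequality therefore holds on the whole cube.

Now let $s(v)$ be the size of the set $\{x:\psi(f(x))>v\}$. Applying~\eqref{eq:subsets} to these sets and integrating gives
\[
\sum_x\psi(f(x))G_x(b)^2\le\int_0^{\psi(\max f)}\Big[s(v)\log\frac{9\hat k}{s(v)}+m\Big]dv.
\]
For $v<1$ we have $s(v)=\hat k$. For $v\ge1$, the inequality $s\log(c/s)\le c/e$ with $c=9\hat k/v^2$ gives
\[
s(v)\log\frac{9\hat k}{s(v)}\le\frac{9\hat k}{ev^2}+2s(v)\log v.
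\]
By Lemma~\ref{lem:elem}(a), $\int_1^\infty s(v)\log v\,dv\le\sum_x\psi(f(x))\log\psi(f(x))\le\sum_xf(x)$. Since $\log9+9/e<6$, this proves~\eqref{eq:weighted}.

\emph{Step 3: the bound on $T_3$.} Assume~\eqref{eq:weighted}. For $\hat Q_U(u)>0$ and $x\in\cA$ put $f_u(x)=Q_x(u)/\hat Q_U(u)$, and let $\E_u$ denote the mean over $u\sim\hat Q_U$. Then
\[
\E_uf_u(x)=1,\qquad
\E_u\max f_u=\hat M,\qquad
\E_u\sum_x\frac{n_x}{n}\Phi(f_u(x))=\hat I,
\]
and
\[
T_3=\frac1n\,\E_u\sum_{x\in\cA}\big(f_u(x)-1\big)\sqrt{n_x}\,G_x(b_u).
\]
Let $\tau\in(1,\infty]$ and $g_u=\min\{f_u,\tau\}$, and split $f_u-1=(g_u-1)+(f_u-\tau)_+$.

Convexity of $\Phi$ gives $(z-\tau)_+\le\Phi(z)/\log\tau$, and $|G_x(b)|\le\sqrt{n_x}$. So the second part contributes at most $\hat I/\log\tau$ to $|T_3|$. By Lemma~\ref{lem:elem}(b) and the Cauchy--Schwarz inequality, the first part contributes at most
\[
\sqrt{\frac2n}\,\Big(\E_u\sum_x\frac{n_x}{n}\Phi(g_u(x))\Big)^{1/2}
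\Big(\E_u\sum_x\psi(g_u(x))G_x(b_u)^2\Big)^{1/2}.
\]
(This step is in the spirit of the weighted Pinsker inequalities of~\cite{BV}.) The first mean is at most $\hat I$, because $\Phi(g_u)\le\Phi(f_u)$. The second is at most $8\hat k+m\psi(\min\{\hat M,\tau\})$, by~\eqref{eq:weighted} and because $\psi$ is increasing and concave. Therefore
\begin{equation}\label{eq:tau}
|T_3|\le4\sqrt{\frac{\hat k\hat I}{n}}+\sqrt{\frac{2m\,\psi(\min\{\hat M,\tau\})\,\hat I}{n}}+\frac{\hat I}{\log\tau}.
\end{equation}

We use this with $\tau=\infty$ and with $\tau=1+\sqrt{n/m}$. In the latter case $\psi(\tau)\le\tau/\log\tau$ and $\tau^2\ge1+n/m$. The last two terms of~\eqref{eq:tau} are then at most
\[
\frac{2\hat I}{\log\tau}+\frac{m\tau}{2n}\le\frac{4\hat I}{\log(1+n/m)}+\sqrt{\frac mn}.
\]
Hence, with probability at least $1/2$, all pairs satisfy $|T_3|\le\Pi$, where
\[
\Pi\coloneqq4\sqrt{\frac{\hat k\hat I}{n}}+\min\Bigg\{\sqrt{\frac{2m\psi(\hat M)\hat I}{n}},\ \frac{4\hat I}{\log(1+n/m)}\Bigg\}+\sqrt{\frac mn}.
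\]

\emph{Step 4: the confidence level.} Let $Z=\sup_Q(|T_3|-\Pi)$. For fixed $Q$, the quantities $\Pi$, $r$ and $\bar r$ do not depend on the labels. Changing one label therefore changes $Z$ by at most $2/n$. By Lemma~\ref{lem:cited}(a), each tail of $Z-\E Z$ at distance $s$ has probability at most $e^{-ns^2/2}$. Since $\mathbb P(Z\le0)\ge1/2$, we get $\E Z\le\sqrt{2\log(2)/n}$. Thus $Z\le2\sqrt{2t/n}$ with probability at least $1-e^{-t}$. This is true for all values of the inputs, so it is also true unconditionally.

Adding~\eqref{eq:TV} and~\eqref{eq:T2} proves~\eqref{eq:main}, because $4+\sqrt{20}<9$ and $2^{-1/2}+9+1+2\sqrt2<14$.

\emph{Step 5: proof of~\eqref{eq:cond}.} Redefine $\bar b(y)=\sum_u\hat Q_{U|Y}(u|y)b_u(y)$ for observed labels and $\bar b(y)=0$ for the others. Let $r=\ell/L-\bar b$. Then $|r|\le1$, and Pinsker's inequality gives
\[
\E_{\hat P_{XY}}[r^2]\le\frac12\sum_{x,y}\hat P_{XY}(x,y)\,\KL\big(Q_x\|\hat Q_{U|Y}(\cdot|y)\big)=\frac{\hat I-\hat J}{2}.
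\]
The contribution of $\bar b$ to the gap is bounded by~\eqref{eq:TV}. That of $r$ is bounded as in~\eqref{eq:T2}, by applying Lemmas~\ref{lem:transport} and~\ref{lem:hell} to $P_{XY}$. This gives~\eqref{eq:cond}. The failure probabilities in the whole proof add up to $6e^{-t}=\delta$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{sec:pf2}

Put $L_\eta=\log(1/\eta)$. It suffices to prove the upper bound under $\hat M\le N$ and the lower bound under $|\cU|\le N$.

\emph{Upper bound.} We have $L\le L_\eta$, $\hat k\le k$, $\hat k_{XY}\le km$ and $\psi(\hat M)\le N/\log N$. The trivial bound $L$, inequality~\eqref{eq:cond} and inequality~\eqref{eq:main} correspond to the three entries of the minimum in~\eqref{eq:Gamma}. So with probability at least $1-\delta$ the inner supremum is at most a universal constant times $L_\eta(\Gamma+\sqrt{\log(6/\delta)/n})$. Integrate over $\delta$ and use $\Gamma\ge n^{-1/2}$.

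\emph{Lower bound.} It suffices to show that $\mathcal W/L_\eta$ is at least a universal constant times each of
\begin{equation}\label{eq:four}
\min\Big\{1,\frac kn\Big\},\quad
\min\Big\{1,\sqrt{\frac mn}\Big\},\quad
\min\Big\{1,\sqrt{\frac{k\min\{R,m\}}{n}}\Big\},\quad
\min\{1,\Xi\},
\end{equation}
since their sum is at least $\Gamma$. Both constructions below use encoders that memorize the sample, as in~\cite{HKS}. Note that $\log m\le L_\eta/2$.

\emph{Unseen inputs.} Give mass $1/(2n)$ to each of $s=\min\{k-1,n\}$ inputs and the remaining mass to one more input. Let the label be a constant $y_0$. Encode observed inputs as $u_0$ and all others as $u_1$, so that $\hat I=0$. Let the decoder give $y_0$ probability $1/m$ at $u_0$ and $\eta$ at $u_1$, and spread the rest evenly. The gap is $L_\eta-\log m$ times the mass of the unobserved inputs. This mass has mean at least $\frac{s}{2n}(1-\frac1{2n})^n\ge\frac{s}{4n}$. This gives the first quantity in~\eqref{eq:four}.

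\emph{Label noise.} Let $1\le s\le k-1$ and $1\le d\le m/2$ be integers, and let $0<a\le1$. Put $v=\min\{s,2^d\}$. We claim that
\begin{equation}\label{eq:memo}
v\le N\ \text{ and }\ \tfrac32a\log v\le R
\quad\Longrightarrow\quad
\mathcal W\gtrsim L_\eta\min\Big\{a,\sqrt{\frac{asd}{n}}\Big\}.
\end{equation}

Suppose first that $a=1$ or $na\ge8$. Spread mass $a$ evenly over a set $A$ of $s$ inputs, and put mass $1-a$ on one more input $x_0$. Identify $2d$ labels with the pairs $(j,\varepsilon)\in\{1,\dots,d\}\times\{\pm1\}$. Let $Y$ be uniform on these labels and independent of $X$.

Let $S_{xj}$ be the sum of the signs $\varepsilon_i$ over the samples with $x_i=x$ and $j_i=j$. For $x\in A$ put $\sigma_x=(\operatorname{sign}S_{xj})_{j\le d}$, with $\operatorname{sign}0=1$. Take $\cU=\{\sigma_x:x\in A\}$, which has at most $v$ elements. Encode $x\in A$ as $\sigma_x$, and every other input as a uniform element of $\cU$.

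If $n_A$ samples fall in $A$, then~\eqref{eq:radius} with the uniform reference gives $\hat I\le(n_A/n)\log v$. So the encoder is admissible on the event $\{|n_A-na|\le na/2\}$. By Chebyshev's inequality this event has probability at least $1/2$.

At $\sigma\in\cU$, let the decoder give probability $\eta'=(1-(m-d)\eta)/d\ge1/m$ to each label $(j,\sigma(j))$, and $\eta$ to every other label. Put $L'=\log(\eta'/\eta)\ge L_\eta/2$. The log-loss at $\sigma$ and $(j,\varepsilon)$ equals $L_\eta-L'(1+\varepsilon\sigma(j))/2$. Hence
\[
\mathcal L-\Lemp=\frac{L'}{2n}\Big(\sum_{x\in A}\sum_j|S_{xj}|+\sum_j\bar\sigma(j)S_{x_0j}\Big),
\]
where $\bar\sigma$ is the average of the elements of $\cU$. The signs of the samples at $x_0$ do not affect $\bar\sigma$, so the last sum has mean zero given $n_A$.

Given $n_A$, each $S_{xj}$ with $x\in A$ is a sum of i.i.d.\ symmetric variables with values in $\{0,\pm1\}$. Its second moment is $\mu=n_A/(sd)$ and its fourth moment is at most $\mu+3\mu^2$. H\"older's inequality gives
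\[
\E\big[|S_{xj}|\,\big|\,n_A\big]\ge\frac{\mu^{3/2}}{(\mu+3\mu^2)^{1/2}}\ge\frac12\min\{\mu,\sqrt\mu\}.
\]
Integrating over the admissible event yields $\mathcal W\ge\frac1{32}L_\eta\min\{a,\sqrt{asd/n}\}$.

The choice $s=a=1$, $d=\lfloor m/2\rfloor$ now gives the second quantity in~\eqref{eq:four}. In particular $\mathcal W\gtrsim L_\eta/n$, which proves~\eqref{eq:memo} in the remaining case $na<8$. For the last two quantities we may assume $R>0$.

\emph{The third quantity.} Take $s=k-1$. If $R>2$, apply~\eqref{eq:memo} with $a=1$ and $d=\lfloor\min\{R,m\}/2\rfloor$. Its hypotheses hold because $v\le2^{R/2}\le N$. If $R\le2$, apply it with $d=1$ and $a=R/2$ to get $\mathcal W\gtrsim L_\eta\min\{R,\sqrt{kR/n}\}$. This suffices when $R\ge k/n$. When $R<k/n$ we have $\sqrt{kR/n}\le k/n$, so the third quantity is at most the first.

\emph{The fourth quantity.} If $n<m$, the second quantity equals $1$ and there is nothing to prove. Otherwise apply~\eqref{eq:memo} with
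\[
s=\min\{N-1,\lfloor n/m\rfloor\},\qquad
d=\lfloor m/2\rfloor,\qquad
a=\min\Big\{1,\frac{2R}{3\log(1+s)}\Big\}.
\]
Since $s\le n/m$, we have $a\ge\frac23\min\{1,\Xi\}$. If $s=\lfloor n/m\rfloor$, then $sd/n\ge1/6$, so $\sqrt{asd/n}\ge a/\sqrt6$. If $s=N-1$, then $a=2R/(3\log N)$, so $asd/n\ge mNR/(9n\log N)\ge\Xi^2/9$. In both cases $\mathcal W\gtrsim L_\eta\min\{1,\Xi\}$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:eff}}\label{sec:pf3}

With probability at least $1-\delta$, both~\eqref{eq:eps} and~\eqref{eq:TV} hold. In particular $h^2(\hat Q_{UY},Q_{UY})\le\epsilon$. Write
\[
-\log Q_{\hat Y|U}(y|u)=-\log\hat P_Y(y)-r(u,y),\qquad
r(u,y)=\log\frac{Q_{\hat Y|U}(y|u)}{\hat P_Y(y)}\in[-L,L_Y].
\]
By~\eqref{eq:TV}, the term $-\log\hat P_Y$ contributes at most $L_Y\sqrt{(m+t)/(2n)}$ to the gap. By Lemma~\ref{lem:transport}, $r$ contributes at most
\[
2\big(\epsilon\,\E_{\hat Q_{UY}}[r^2]\big)^{1/2}+\max\{L,L_Y\}\,\epsilon.
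\]
On the support of $\hat Q_{UY}$ we have $r=r_1-r_2$, where
\[
r_1=\log\frac{\hat Q_{Y|U}}{\hat P_Y}\le L_Y,\qquad
r_2=\log\frac{\hat Q_{Y|U}}{Q_{\hat Y|U}}\le L.
\]
Lemma~\ref{lem:elem}(c), applied to these two likelihood ratios, gives
\[
\E_{\hat Q_{UY}}[r_1^2]\le(2+L_Y)\hat J,\qquad
\E_{\hat Q_{UY}}[r_2^2]\le(2+L)\hat D.
\]
Minkowski's inequality now proves~\eqref{eq:eff}.

For~\eqref{eq:effL}, write $\ell$ as $\Delta$ plus the loss of the empirical decoder. After subtracting its unweighted average, $\Delta$ has Euclidean norm $\Lambda/\sqrt2$. It therefore contributes at most $\|P_{XY}-\hat P_{XY}\|_2\Lambda$. The log-loss of the empirical decoder is $-\log\hat P_Y-r_1$, and its first part was bounded above. Finally, $Q_{UY}\le2\hat Q_{UY}$ implies
\[
|Q_{UY}-\hat Q_{UY}|\le(1+\sqrt2)\,\hat Q_{UY}^{1/2}\,\big|Q_{UY}^{1/2}-\hat Q_{UY}^{1/2}\big|.
\]
By the Cauchy--Schwarz inequality, $r_1$ contributes at most $(1+\sqrt2)\sqrt{(2+L_Y)\hat J\epsilon}$.\hfill\IEEEQED

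\section{Summary and Open Points}\label{sec:sum}

For arbitrary decoders, the worst-case gap under an IC budget is given by~\eqref{eq:Gamma}, and a bound computed from the sample attains it. The encoder capacity, and not the size of the representation alphabet, measures the cost of the decoder. For efficient decoders and inputs that are not rare, the main term is the geometric mean of complexity and relevance.

These results have limits. The numerical constants were not optimized. Theorem~\ref{thm:eff} is shown to be tight in $k$, $\hat I$, $\hat J$ and $n$ for uniform inputs, binary labels and large samples; we do not claim that its dependence on $L_Y$ or on a non-uniform input law is optimal. The term $k/n$ in Theorem~\ref{thm:minimax} shows that an IC budget alone gives no guarantee with fewer samples than inputs. In that regime one needs the continuity used in Section~\ref{sec:cases}, or other knowledge of the model or the algorithm. Finding the analogue of~\eqref{eq:Gamma} for a given network architecture remains open.

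\appendices

\section{Proof of Proposition~\ref{prop:KL}}\label{app:KL}

For $f:\cX\to[0,\infty)$ let $P_f(y)=\sum_xf(x)P_{XY}(x,y)$, define $\hat P_f$ in the same way, and put
\[
F(f)=\sum_yP_f(y)\,\Phi\big(\hat P_f(y)/P_f(y)\big).
\]
Almost surely $\hat P_{XY}\ll P_{XY}$, and terms with $P_f(y)=0$ are taken to be zero. The function $F$ is convex and positively homogeneous, being a sum of perspectives of $\Phi$ composed with linear maps. Moreover,
\begin{equation}\label{eq:sumF}
\KL(\hat Q_{UY}\|Q_{UY})=\sum_uF\big(Q_{U|X}(u|\cdot)\big).
\end{equation}

\emph{Bounded functions.} For $S\subseteq\cX$, consider the variable that equals $Y$ if $X\in S$ and an extra symbol otherwise. The relative entropy between its empirical and true laws is at least $F(\mathds 1_S)$. So Lemma~\ref{lem:cited}(c) gives $\E e^{nF(\mathds 1_S)/2}\le2^m$.

For $j\ge1$, let $\pi_j$ be the law of a random set that contains each input independently with probability $\alpha_j=1/(3\cdot4^j)$. By Markov's inequality, with probability at least $1-e^{-t}$,
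\[
\sum_{j\ge1}2^{-j}\,\E_{S\sim\pi_j}e^{nF(\mathds 1_S)/2}\le e^{\mu},\qquad\mu\coloneqq m\log2+t.
\]
We work on this event. Let $0\le g\le\frac32 4^j$, and let $\rho$ be the law of a random set that contains each $x$ independently with probability $\alpha_jg(x)\le1/2$.

For $\alpha\le1/2$ and $\alpha z\le1/2$, the relative entropy between Bernoulli$(\alpha z)$ and Bernoulli$(\alpha)$ is at most $2\alpha\Phi(z)$. Indeed, both functions and their first derivatives vanish at $z=1$, and their second derivatives satisfy $\alpha/(z(1-\alpha z))\le2\alpha/z$. Thus $\KL(\rho\|\pi_j)\le2\alpha_j\sum_x\Phi(g(x))$. Jensen's inequality gives $\alpha_jF(g)\le\E_{S\sim\rho}F(\mathds 1_S)$. By Lemma~\ref{lem:cited}(d),
\begin{equation}\label{eq:layer}
nF(g)\le4\sum_x\Phi(g(x))+6\cdot4^j(\mu+j\log2)\qquad\text{whenever }0\le g\le\tfrac324^j.
\end{equation}

\emph{General functions.} Let $f\ge0$ have maximum $\tau\ge1$, and let $q\ge1$ be the least integer with $2^{q+1}\ge\tau$. For $1\le j\le q$ put
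\[
g_0=\min\{f,2\},\qquad
e_j=\min\{(f-2^j)_+,2^j\},\qquad
g_j=g_0+2^je_j\le\tfrac324^j.
\]
Since $\sum_{j\le q}e_j=(f-2)_+$, the function $f$ is the convex combination
\[
f=2^{-q}g_0+\sum_{j=1}^q2^{-j}g_j.
\]
We claim that, pointwise,
\begin{equation}\label{eq:split}
2^{-q}\Phi(g_0)+\sum_{j=1}^q2^{-j}\Phi(g_j)\le4\Phi(f).
\end{equation}
Where $f\le2$, all the $g_j$ equal $f$ and this is clear. Consider a point where $f=z>2$. If $e_j>0$, then $2^j<z$ and $e_j\le z-2$, so $g_j\le z^2$. As $\Phi'=\log$, it follows that $\Phi(g_j)\le\Phi(2)+2^{j+1}e_j\log z$ for every $j$. The left side of~\eqref{eq:split} is therefore at most $\Phi(2)+2(z-2)\log z$. Concavity of the logarithm gives $\Phi(z)-\Phi(2)\ge\frac12(z-2)\log z$, and~\eqref{eq:split} follows.

Apply~\eqref{eq:layer} to each $g_j$ with index $j$, and to $g_0$ with index $1$. We have $4\cdot2^{-q}+\sum_{j=1}^q2^j\le2^{q+1}$. Convexity of $F$ and~\eqref{eq:split} then give
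\[
nF(f)\le16\sum_x\Phi(f(x))+12\cdot2^q(\mu+q\log2).
\]
Either $q=1$ or $2^q<\tau$. In both cases $2^q\le2\tau$ and $2^qq\log2\le\Phi(\tau)+2\tau$. Also $\Phi(\tau)\le\sum_x\Phi(f(x))$, and $\mu+1\le1.2(m+t)$ because $m\ge2$. Hence
\begin{equation}\label{eq:Ff}
nF(f)\le28\sum_x\Phi(f(x))+24(\mu+1)\tau\le30\Big[\sum_x\Phi(f(x))+(m+t)\max f\Big].
\end{equation}

\emph{Conclusion.} Let $\bar Q=\frac1k\sum_xQ_x$. For $\bar Q(u)>0$ put $f_u(x)=Q_x(u)/\bar Q(u)$, so that $\max f_u\ge1$. Then
\[
\sum_u\bar Q(u)\sum_x\Phi(f_u(x))=k\bar I,\qquad\sum_u\bar Q(u)\max f_u=M.
\]
Multiply~\eqref{eq:Ff} for $f_u$ by $\bar Q(u)$ and sum over $u$. By homogeneity and~\eqref{eq:sumF}, this proves~\eqref{eq:eps}. Finally, $z-\Phi(z)\le e-1<2$ for all $z\ge0$. Taking $z=\max f_u$ and averaging gives $M\le2+k\bar I$.\hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

Let $X=(Z,Z',V)$ be uniform on $\{\pm1\}^2\times\{1,\dots,k/4\}$, and let $Y\in\{\pm1\}$ satisfy $\E[Y|X]=Z/2$. Put
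\[
S_0=\sum_{i=1}^n\big(z_iy_i-\tfrac12\big),\qquad
S_v=\sum_{i:\,v_i=v}z_i'y_i\quad(1\le v\le k/4).
\]
Let $\alpha=\sqrt R/2$ and $\beta=\sqrt J/2$. For $u\in\{\pm1\}$ define
\[
Q_x(u)=\frac{1+u\phi(x)}{2},\qquad\phi(z,z',v)=\alpha z'\operatorname{sign}(S_v)+\beta z.
\]
The relative entropy of $Q_x$ from the uniform law is at most the corresponding $\chi^2$ divergence, which is $\phi(x)^2\le R$. By~\eqref{eq:radius}, $\hat I\le R$ and $\bar I\le R$.

Whatever the signs of the $S_v$, we have $Q_{UY}(u,y)=(1+uy\beta/2)/4$. This law has mutual information at most $\beta^2/4<J$, and $Q_{Y|U}\ge3/8$. Since $\mathrm{TV}(\hat Q_{UY},Q_{UY})\le\mathrm{TV}(\hat P_{XY},P_{XY})$, both $\hat J\le J$ and $\hat Q_{Y|U}\ge1/4$ hold with probability tending to one.

The decoder $Q_{Y|U}$ minimizes the true risk and $\hat Q_{Y|U}$ minimizes the empirical risk. So $\mathcal L-\Lemp$ is at least as large for $\hat Q_{Y|U}$ as for $Q_{Y|U}$. Now $\log Q_{Y|U}(y|u)$ is a constant plus $\gamma uy$, where $\gamma=\operatorname{artanh}(\beta/2)\ge\beta/2$. Hence the empirical decoder satisfies
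\[
\mathcal L-\Lemp\ge\frac\gamma n\Big(\alpha\sum_{v\ge1}|S_v|+\beta S_0\Big).
\]

The variables $\xi_0=S_0\sqrt{4/(3n)}$ and $\xi_v=S_v\sqrt{k/(4n)}$ are centered and uncorrelated, with unit variance. By the central limit theorem they converge jointly to independent standard normals. A standard normal exceeds $2/3$ in absolute value with probability greater than $1/2$. So with limiting probability at least $1/4$, we have $\xi_0>0$ and $|\xi_v|>2/3$ for at least $k/8$ indices $v\ge1$. On this event,
\[
\mathcal L-\Lemp\ge\frac{\alpha\beta}{2n}\cdot\frac k8\cdot\frac23\sqrt{\frac{4n}{k}}=\frac1{48}\sqrt{\frac{kRJ}{n}}.
\]
All the required events therefore hold together with probability at least $1/5$ for large $n$.\hfill\IEEEQED

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}[Known inequalities]\label{lem:cited}
In (a) and (b), $Z$ is a function of $n$ independent variables and $s>0$.
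\begin{enumerate}
\item[(a)] (McDiarmid; see~\cite[Theorem~6.2]{BLM}.) If changing one variable changes $Z$ by at most $c$, then $\mathbb P(Z-\E Z\ge s)$ and $\mathbb P(Z-\E Z\le-s)$ are at most $e^{-2s^2/(nc^2)}$.
\item[(b)] (Self-bounding functions; see~\cite[Theorem~6.12]{BLM}.) Suppose that $Z\ge0$ and that there are functions $Z_i$, not depending on the $i$-th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then $\mathbb P(Z\le\E Z-s)\le e^{-s^2/(2\E Z)}$.
\item[(c)] (Agrawal~\cite[Theorem~I.3]{Agrawal}.) If $\hat P$ is the empirical law of $n$ samples from a law $P$ on $K$ points, then $\E e^{n\KL(\hat P\|P)/2}\le2^{K-1}$.
\item[(d)] (Donsker--Varadhan.) For laws $\rho,\pi$ and a function $g$ on a finite set, $\E_\rho[g]\le\KL(\rho\|\pi)+\log\E_\pi[e^g]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:elem}
For $z\ge0$:
\begin{enumerate}
\item[(a)] $\psi$ is increasing and concave, $\psi(z)\ge1$, and $\psi(z)\log\psi(z)\le z$;
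\item[(b)] $(z-1)^2\le2\psi(z)\Phi(z)$;
\item[(c)] $z\log^2z\le(2+(\log z)_+)\,\Phi(z)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) The formula $\psi(z)=\int_0^1(1+z)^s\,ds$ gives monotonicity, concavity and $1\le\psi(z)\le1+z$. Hence $\psi(z)\log\psi(z)\le\psi(z)\log(1+z)=z$.

(b) On $(0,1]$ we have $\Phi''\ge1$, so $\Phi(z)\ge(z-1)^2/2$ for $z\le1$. For $z>1$, concavity of the logarithm gives $\Phi(z)=\int_1^z\log s\,ds\ge\frac12(z-1)\log z$. Thus $(z-1)^2\le2\psi(z-1)\Phi(z)\le2\psi(z)\Phi(z)$.

(c) The function $2\Phi(z)-z\log^2z$ has derivative $-\log^2z$ and vanishes at $1$, so it is nonnegative on $[0,1]$. For $z=e^w$ with $w\ge0$, the right side minus the left side equals $(w-2)e^w+w+2$. This vanishes at $w=0$ and has derivative $\Phi(e^w)\ge0$.
\end{IEEEproof}

\begin{lemma}\label{lem:transport}
Let $P,\hat P$ be laws on a countable set, let $h=h(\hat P,P)$, and let $r$ be a bounded function. Then
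\[
\big|\E_P[r]-\E_{\hat P}[r]\big|\le2h\sqrt{\E_{\hat P}[r^2]}+h^2\sup|r|.
\]
\end{lemma}
\begin{IEEEproof}
Write $P-\hat P=2\hat P^{1/2}(P^{1/2}-\hat P^{1/2})+(P^{1/2}-\hat P^{1/2})^2$ and apply the Cauchy--Schwarz inequality to the first part.
\end{IEEEproof}

The first half of the next proof follows Mourtada~\cite[Lemma~4]{Mourtada}. Bounds in terms of the number of observed values, with an extra logarithmic factor, appear in~\cite{KDLH}.

\begin{lemma}\label{lem:hell}
Let $\hat P$ be the empirical law of $n$ samples from a law $P$ on a countable set, and let $K$ be the number of distinct values observed. With probability at least $1-2e^{-t}$,
\[
h^2(\hat P,P)\le\frac{10K+14t}{n}.
\]
\end{lemma}
\begin{IEEEproof}
Let $B=\{z:P(z)<1/n\}$, let $s$ be the number of points outside $B$, and put $\nu=s+nP(B)=\sum_z\min\{1,nP(z)\}$. Let $h_0$ be the Hellinger distance after merging $B$ into one point. By Lemma~\ref{lem:cited}(c), Markov's inequality and $h^2\le\KL$, we have $nh_0^2\le2(s\log2+t)$ with probability at least $1-e^{-t}$. The points of $B$ contribute to $h^2(\hat P,P)$ at most
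\[
\hat P(B)+P(B)\le3P(B)+2\big(\hat P(B)^{1/2}-P(B)^{1/2}\big)^2.
\]
Hence $nh^2(\hat P,P)\le2nh_0^2+3nP(B)\le3\nu+4t$.

Next, $\E K=\sum_z[1-(1-P(z))^n]\ge(1-e^{-1})\nu$. Deleting one sample lowers $K$ by $0$ or $1$, and these decrements add up to at most $K$. By Lemma~\ref{lem:cited}(b), with probability at least $1-e^{-t}$,
\[
K\ge\E K-\sqrt{2t\,\E K}\ge\tfrac12\E K-t.
\]
Thus $\nu\le3.2(K+t)$, and the claim follows.
\end{IEEEproof}

\end{document}
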